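# Learning Coefficients of Normal Mixtures with Constant Mixing Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning coefficient measures the complexity of a singular statistical model in Bayesian inference. In his study of semi-regular models, Kurumadani showed that a mixture of $H$ binomial distributions with constant positive mixing ratios has learning coefficient $(H+1)/4$ at a single true component. The ratios do not appear in this formula. This paper asks whether they can matter, and by how much.

We answer the question for the normal mixture with a common unknown variance, at a single true component. For every $H$ and every choice of ratios, we express the learning coefficient and its multiplicity through quadrature rules for the normal distribution whose weights are the mixing ratios. We then determine the attainable degree of such a rule, up to absolute constants, by an explicit function of the ratios.

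The dependence is strong. The learning coefficient is $(H+8)/8$ if $H\ge4$ and one ratio exceeds $2/3$. It is asymptotic to $H/(2\log H)$ for equal ratios, to $H/(4\log H)$ for uniformly random ratios, and to $\sqrt{H/2}$ for the minimizing ratios.

## 1. Introduction

### 1.1 Definitions and Assumptions

Fix $H\ge2$ and constants $T_1\ge\dots\ge T_H>0$ with sum $1$. Let $N(x|\mu,\sigma^2)$ be the normal density. The statistical model is

$$p(x|\theta)=\sum_{i=1}^H T_i\,N(x|\mu_i,1+v),\qquad \theta=(\mu_1,\dots,\mu_H,v). \tag{1.1}$$

The true distribution is a single normal distribution. After an affine change of $x$, it is $q(x)=N(x|0,1)$. The parameter set $\Theta\subset\mathbb R^H\times(-1,\infty)$ is a compact neighborhood of the origin, and the prior density lies between two positive constants. Put

$$K(\theta)=\int q(x)\log\frac{q(x)}{p(x|\theta)}\,dx .$$

We write $A\asymp B$ if $A/B$ lies between two positive constants, and $A\sim B$ if $A/B\to1$. The monic orthogonal polynomials for $q$ are the Hermite polynomials $He_k$.

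### 1.2 The Learning Coefficient

We define the **learning coefficient** $\lambda$ and its **multiplicity** $m$ by

$$\operatorname{vol}\{\theta\in\Theta: K(\theta)\le\varepsilon^2\}\asymp\varepsilon^{2\lambda}\,(\log 1/\varepsilon)^{m-1}\qquad(\varepsilon\to0). \tag{1.2}$$

The existence of this pair is part of what we prove. Near its only zero, $K$ is comparable to a polynomial (Lemma 2.1), so $(\lambda,m)$ is the real log canonical threshold of that polynomial with its multiplicity. In Watanabe's theory, $\lambda$ is the coefficient of the logarithm of the sample size in the free energy [17].

### 1.3 Known Results for Mixtures

Kurumadani [11] calls a model semi-regular if its Fisher information has rank $r>0$. Suppose that there are $d$ parameters, and that the $d-r$ degenerate ones first enter the log-likelihood ratio at order $k$. Under a nondegeneracy condition he proves

$$\lambda=\frac{d-r+rk}{2k}. \tag{1.3}$$

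He deduces $\lambda=(H+1)/4$ for binomial mixtures with constant ratios. The same argument covers (1.1) when the variance is known. A sequel [12] treats non-singular points of the set of realizing parameters.

For normal mixtures with free ratios and known variance, Aoyagi [2] studied the learning coefficient through Vandermonde matrix-type singularities. An unknown variance makes parameter estimation slower. Wu and Yang [18] determined the rates for a common variance using Gauss quadrature, and Dwivedi et al. [6] studied two components with equal ratios. For separate variances and free ratios, Zhang and Zhang [19] determined the highest possible order of cancellation. These results do not give the learning coefficient of (1.1).

### 1.4 Known Results for Quadrature

Quadrature with equal weights is Chebyshev's problem. Bernstein [4] bounded the number of nodes from below by examining the largest node. Peled [15] gave general bounds, including an exponential lower bound for the normal distribution. For compactly supported measures, bounds of the correct order were obtained by Kane [9] and by Gilboa and Peled [8].

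We use Bernstein's argument in Section 3.2. Section 3.3 adapts the topological method of Bondarenko, Radchenko and Viazovska [5], which was extended to prescribed weights on compact manifolds in [7]. The normal form in Section 2.2 follows the study of weighted power sums by Arnold [3] and Kostov [10].

## 2. Main Theorem

### 2.1 Overview of the Main Theorem

**Definition 2.1.** A point $z\in\mathbb R^H$ is a **rule of degree $n$** if

$$\sum_{i=1}^H T_iP(z_i)=\int P(x)q(x)\,dx\qquad\text{whenever }\deg P\le n .$$

Let $D=D(T)$ be the largest $n$ for which there is a rule of degree $n$ with at least $n$ distinct nodes $z_i$.

Clearly $2\le D\le H$. Put

$$\lambda_j=\frac{H+2}{2j}+\frac{j-1}{4}\qquad(j=1,2,\dots).$$

**Main Theorem 1 (Formula for the Learning Coefficient).** *Let $H\ge5$. For every choice of ratios,*

$$\lambda=\min_{1\le j\le D+1}\lambda_j .$$

*The multiplicity is $2$ if $H+2=j(j+1)/2$ for some $j\le D$, and $1$ otherwise.*

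The cases $H\le4$ are settled in Section 4.1. To evaluate $D$, define

$$M_i=T_i+T_{i+1}+\dots+T_H,\qquad \Delta_i=\Big(\frac{M_i}{T_i}\Big)^2\log\frac{e}{M_i},\qquad \Delta=\min_i\Delta_i .$$

**Main Theorem 2 (Dependence on the Ratios).**

1. *With absolute implied constants, for all $H$ and all $T$,*

$$D\asymp\Delta,\qquad \lambda\asymp\sqrt H+\frac H\Delta .$$

2. *Consider a sequence of ratio vectors with $H\to\infty$, and put $L=\log(1/T_H)$. Suppose that $L=o(\sqrt H)$ and that, for every $\kappa\in(0,1)$,*

$$L^{-1/2}\min\{M_i/T_i:\ M_i\ge T_H^{\,1-\kappa}\}\to\infty. \tag{2.1}$$

   *Then $D\sim L$ and $\lambda\sim H/(2L)$.*

**Remark 2.1.** The model (1.1) is semi-regular with $d=H+1$ and $r=2$. For $H\ge3$ its order is $k=3$, and the right side of (1.3) is $\lambda_3$. The nondegeneracy condition of [11] fails, because a real cubic form in two or more variables has nontrivial zeros. Main Theorem 1 describes what happens at those zeros.

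**Remark 2.2.** Both ends of the list of ratios matter, since $\Delta_1=T_1^{-2}$ and $\Delta_H=\log(e/T_H)$. For $\lambda$ to be much smaller than $H/\log H$, every ratio must be small and some must be extremely small.

We give an example before the proofs.

**Example 2.1 (Case of $H=9$).** For equal ratios, take the node $0$ five times together with the four nodes $\pm\frac12\sqrt{9\pm3\sqrt3}$. This is a rule of degree $5$ with five distinct nodes. Hence $\lambda=\lambda_5=21/10$.

On the other hand, every rule of degree $4$ satisfies $T_i\le2/(3+z_i^4)$, by fact (A) of Section 3.1. If $T_1>2/3$, then $D=3$ (see Section 4.1 for $D\ge3$), and $\lambda=\lambda_4=17/8$.

Both values are taken on open sets of ratios. Indeed, a rule of degree $n$ with at least $n$ distinct nodes survives small changes of $T$, by the implicit function theorem.

### 2.2 Proof of Main Theorem 1

In this subsection $H\ge2$, and constants may depend on $H$ and $T$. The three lemmas are proved in the appendix.

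Define polynomials $h_k$ and $e_k$ by

$$e^{\mu w+vw^2/2}=\sum_{k\ge0}h_k(\mu,v)\frac{w^k}{k!},\qquad e_k(\theta)=\sum_iT_ih_k(\mu_i,v).$$

Thus $e_1=\sum T_i\mu_i$ and $e_2=\sum T_i\mu_i^2+v$.

**Lemma 2.1.** *The sets $\{K\le\varepsilon^2\}$ and $\{\theta\in\mathbb R^{H+1}:|e_k|\le\varepsilon,\ 1\le k\le2H\}$ shrink to the origin as $\varepsilon\to0$. Near the origin, $K\asymp\sum_{k=1}^{2H}e_k^2$.*

**Lemma 2.2.** *Let $g=(g_1,\dots,g_n)$ be a $C^1$ map that vanishes and is a submersion at a point. That point has arbitrarily small neighborhoods $U$ with the following property. Every $\tilde g$ sufficiently $C^1$-close to $g$ on $U$ is a submersion there and has a zero in $U$. Uniformly in such $\tilde g$ and in $\eta_k>0$,*

$$\operatorname{vol}\{y\in U:|\tilde g_k(y)|\le\eta_k\text{ for all }k\}\asymp\prod_k\min(1,\eta_k).$$

**Lemma 2.3.** *Let $\Pi\subset\mathbb R^d$ be a convex polyhedron with interior points. Let $F$ be convex and piecewise affine on $\mathbb R^d$, and suppose that its set $Z$ of minimizers on $\Pi$ is nonempty and bounded. Form $\Pi_\ell$ by shifting each inequality that defines $\Pi$ by $O(1/\ell)$. Then, as $\ell\to\infty$,*

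$$\ell^{\,d}\int_{\Pi_\ell}e^{-\ell F}\asymp\ell^{\,\dim Z}e^{-\ell\min_\Pi F}.$$

By Lemma 2.1, it suffices to estimate

$$W(\varepsilon)=\operatorname{vol}\{\theta:|e_k|\le\varepsilon,\ 1\le k\le2H\}.$$

Where $|v|\le2\varepsilon$, we have $\sum T_i\mu_i^2\le3\varepsilon$ and $|\sum T_i\mu_i|\le\varepsilon$. This part has volume $O(\varepsilon^{(H+3)/2})=O(\varepsilon^{2\lambda_2})$.

Where $|v|>2\varepsilon$, the condition on $e_2$ forces $v<0$. Substitute $v=-\rho^2$ and $\mu=\rho z$. The Jacobian is $2\rho^{H+1}$, and

$$e_k=\rho^kf_k(z),\qquad f_k(z)=\sum_iT_iHe_k(z_i).$$

Moreover $z$ lies in the compact set $\sum T_iz_i^2\le3/2$, and $\rho\le1$ for small $\varepsilon$. For $U\subset\mathbb R^H$ put

$$W_U(\varepsilon)=\int_{\sqrt\varepsilon}^1\rho^{H+1}\operatorname{vol}\{z\in U:|f_k(z)|\le\eta_k,\ k\le2H\}\,d\rho,\qquad \eta_k=\varepsilon\rho^{-k}.$$

Then $W\ge W_U$ for every $U$. For any finite cover of the compact set, $W\le O(\varepsilon^{2\lambda_2})+2\sum_UW_U$. We will repeatedly use $\eta_1\le\eta_2\le\cdots$.

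Fix $z^0\in\mathbb R^H$. Let $\zeta_1,\dots,\zeta_s$ be its distinct coordinates, and put $\omega(x)=\prod_h(x-\zeta_h)$. Let $j\ge1$ be the first index with $f_j(z^0)\ne0$, so that $z^0$ is a rule of degree $j-1$. This rule cannot be exact for $\omega^2$, and hence $j\le2s$. By the Vandermonde determinant,

$$\operatorname{rank}\,d(f_1,\dots,f_n)(z^0)=\min(n,s). \tag{2.2}$$

Finally, define

$$F_0(a)=(H+2)a+\sum_{k\ge1}(1-ka)_+\qquad(a>0).$$

This function is convex. It satisfies $F_0(1/k)=2\lambda_k$, and its slope on $[\frac1{k+1},\frac1k]$ is $H+2-k(k+1)/2$.

**Proposition 2.1.** *The point $z^0$ has a neighborhood $U$ with the following property. If $j\le2$, then $W_U=O(\varepsilon^{2\lambda_2})$. If $j\ge3$, then*

$$W_U\asymp\varepsilon^{\min F}(\log1/\varepsilon)^{\dim Z},$$

*where $Z$ is the set of minimizers of the function $F$ given below.*

1. *If $s\ge j-1$, then $j\le D+1$, and $F=F_0$ on $[1/j,1/2]$.*
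2. *If $s<j-1$ and $s=H$, then $D=H$, and $F(a)=(H+2)a+\sum_{k\le H}(1-ka)_+$ on $[1/j,1/2]$.*
3. *If $s<j-1$ and $s<H$, there is an integer $t$ with $s<t\le\min(j,D+1)$ such that*

$$F(a,b)=(H+2)a+\sum_{k\le s}(1-ka)_++(H-s)b+\sum_{s<k<j}(1-ka-2b)_+$$

   *on the polyhedron $1/j\le a\le1/2$, $b\ge0$, $ta+2b\ge1$.*

*Proof.* Take $U$ bounded, with $|f_j|$ bounded below on it. The conditions with $k\ge j$ then force $\eta_j\ge c$, and they all hold when $\eta_j\ge C$.

**The case $s\ge j-1$.** This includes $j\le2$. By definition $j-1\le D$. By (2.2) and Lemma 2.2, the conditions with $k<j$ define a set of volume $\asymp\prod_{k<j}\min(1,\eta_k)$.

If $j=1$, then $W_U=0$ for small $\varepsilon$. If $j=2$, only $\rho\asymp\sqrt\varepsilon$ contributes, which gives $O(\varepsilon^{2\lambda_2})$. If $j\ge3$, substitute $\rho=\varepsilon^a$ and apply Lemma 2.3 with $\ell=\log(1/\varepsilon)$. This proves (1).

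**A normal form when $s<j-1$.** For $k\le s$ put $P_k=He_k$. For $k>s$ define $P_k$ by

$$P_k'(x)=x^{k-s-1}\omega(x),\qquad \int P_kq=0 .$$

Put $g_k(z)=\sum T_iP_k(z_i)$. The $g_k$ are an invertible triangular linear transform of the $f_k$. Since the $\eta_k$ are nondecreasing, we may replace $f_k$ by $g_k$ for $k<j$, at the cost of constant factors in the $\eta_k$.

Group the indices $i$ into $s$ clusters according to the value $z_i^0=\zeta_h$. In cluster $h$ write $z_i=u_h+y_i$, where $\sum_{i\in h}T_iy_i=0$. The vector $y$ ranges over a space of dimension $H-s$. With $S_h=\sum_{i\in h}T_i$ and $Q_h(y)=\sum_{i\in h}T_iy_i^2$, we have

$$g_k=\sum_hS_hP_k(u_h)+\frac12\sum_hP_k''(u_h)Q_h(y)+O(|y|^3).$$

The matrix $(S_hP_k'(\zeta_h))_{k,h\le s}$ is invertible. So $(g_1,\dots,g_s,y)$ is an analytic coordinate system, and we take $U$ to be a product in these coordinates. On $\{g_1=\dots=g_s=0\}$ we have $u_h=\zeta_h+O(|y|^2)$.

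For $s<k<j$, let $\tilde g_k(y)$ be the restriction of $g_k$ to this submanifold. Since $g_k(z^0)=0$ and $P_k'(\zeta_h)=0$,

$$\tilde g_k(y)=G_k(y)+O(|y|^3),\qquad G_k(y)=\frac12\sum_h\zeta_h^{\,k-s-1}\omega'(\zeta_h)Q_h(y). \tag{2.3}$$

Also $g_k-\tilde g_k=O(|g_1|+\dots+|g_s|)$, so we may replace $g_k$ by $\tilde g_k$ in the same way as before.

The coordinates $g_1,\dots,g_s$ contribute the factor $\prod_{k\le s}\min(1,\eta_k)$. If $s=H$, there is no variable $y$, and $z^0$ is a rule of degree $H$ with $H$ distinct nodes. This proves (2).

**The variables $y$ when $s<H$.** For $y\ne0$, let $l(y)$ be the first index $k$ with $s<k<j$ and $G_k(y)\ne0$. Put $l(y)=j$ if there is none. Define $t=\max_{y\ne0}l(y)$.

Write $l=l(y)$. We claim that $(G_{s+1},\dots,G_{l-1})$ is a submersion at $y$. The nonzero vector $(\omega'(\zeta_h)Q_h(y))_h$ is annihilated by the first $l-1-s$ rows of a Vandermonde matrix. It therefore has more than $l-1-s$ nonzero entries. For these $h$, the differentials $dQ_h(y)$ are nonzero and involve separate variables. The corresponding Vandermonde columns have rank $l-1-s$, which proves the claim.

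As $R\to0$, the functions $R^{-2}\tilde g_k(Ry)$ tend to $G_k(y)$ in $C^1$ on bounded sets. Cover the shell $1/2\le|y|\le1$ by finitely many neighborhoods from Lemma 2.2. Near a point with $l(y)=l$, our conditions force $\eta_l\ge cR^2$. Hence $\eta_k\ge cR^2$ for all $k\ge l$. So, for small $R$, the shell $R/2\le|y|\le R$ contributes nothing unless $\eta_t\ge cR^2$, and it contributes at most a constant times

$$R^{H-s}\prod_{s<k<j}\min(1,\eta_k/R^2). \tag{2.4}$$

Conversely, apply Lemma 2.2 at an interior point of the shell with $l(y)=t$. The contribution is then at least a constant times (2.4) whenever $\eta_t\ge CR^2$ and $\eta_j\ge C$.

The same application gives a point $z$ at which $(g_1,\dots,g_{t-1})$ vanishes and has rank $t-1$. By (2.2), this is a rule of degree $t-1$ with at least $t-1$ distinct nodes. Thus $t\le D+1$.

Sum (2.4) over dyadic $R$, substitute $\rho=\varepsilon^a$ and $R=\varepsilon^b$, and apply Lemma 2.3. This proves (3). ∎

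**Proof of Main Theorem 1.** Put $\Lambda=\min_{k\le D+1}\lambda_k$. Since $D\ge2$, we have $\Lambda\le\lambda_3<\lambda_2<\lambda_1$. Let $Z_0$ be the set of minimizers of $F_0$ on $[\frac1{D+1},\frac12]$, where the minimum is $2\Lambda$. From the slopes of $F_0$, the set $Z_0$ is an interval if $H+2=k(k+1)/2$ for some $k\le D$, and a point otherwise.

For the lower bound on $W$, take a rule of degree $D$ with at least $D$ distinct nodes. Apply Lemma 2.2 to $f_1,\dots,f_D$ there. The other conditions hold when $\eta_{D+1}\ge C$. Lemma 2.3 gives

$$W(\varepsilon)\ge c\,\varepsilon^{2\Lambda}(\log1/\varepsilon)^{\dim Z_0}. \tag{2.5}$$

We show that no $W_U$ has larger order. This is clear for $j\le2$ and in case (1) of Proposition 2.1. In the other two cases $s+2\le j\le2s$, so $s\ge2$.

In case (3), let $(a,b)$ be a minimizer. If $b=0$, then $a\ge1/t\ge1/(D+1)$ and $F=F_0(a)$. If $b>0$, then $(s+1)a+2b\le1$, since otherwise we could decrease $b$ and with it $F$. Put $a'=a/(1-2b)$, which lies in $[\frac1t,\frac1{s+1}]$. Direct substitution gives

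$$F=(1-2b)F_0(a')+(H+s)b\ \ge\ 2\Lambda+(H+s-4\Lambda)\,b. \tag{2.6}$$

In case (2), $F=F_0$ for $a\ge1/(H+1)$. For smaller $a$, (2.6) holds with $a'=1/(H+1)$ and $2b=1-(H+1)a>0$.

If $H\ge5$, then

$$4\Lambda\le4\lambda_3=\tfrac23(H+5)<H+2\le H+s .$$

So every minimizer with $b>0$ has $F>2\Lambda$. Thus either $\min F>2\Lambda$, or $\min F=2\Lambda$ and $Z$ is contained in a copy of $Z_0$. Hence (2.5) is the exact order of $W$. ∎

### 2.3 Proof of Main Theorem 2

The following two propositions are proved in Section 3.

**Proposition 2.2 (Necessary Conditions).** *There is an absolute constant $C$ such that $D\le C\Delta$. Moreover, $\log(1/T_H)\ge(1-o(1))D$ as $D\to\infty$, uniformly in $H$ and $T$.*

**Proposition 2.3 (Sufficient Condition).** *There is an absolute constant $C_0$ with the following property. Let $0<\kappa\le1$ and $n\ge n_0(\kappa)$. If $\Delta_i\ge C_0n$ for every $i$ with $M_i\ge e^{-(1+\kappa)n}$, then $D\ge n$.*

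**Proof of Main Theorem 2.** (1) Apply Proposition 2.3 with $\kappa=1$ and $n=\lfloor\Delta/C_0\rfloor$. If this $n$ is below $n_0(1)$, use $D\ge2$ instead. Together with Proposition 2.2, this gives $D\asymp\Delta$.

Every $\lambda_j$ with $j\le D+1$ is at least a constant times $\sqrt H+H/D$. The choice $j=\min(D+1,\lceil\sqrt H\rceil)$ attains this order. The estimate for $\lambda$ follows from Main Theorem 1, and from Section 4.1 when $H\le4$.

(2) We have $L\ge\log H\to\infty$, so Proposition 2.2 gives $D\le(1+o(1))L$. Fix $\kappa<1/2$ and put $n=\lfloor(1-2\kappa)L\rfloor$. Then $e^{-(1+\kappa)n}\ge T_H^{\,1-\kappa}$. By (2.1), the hypothesis of Proposition 2.3 eventually holds. Hence $D\sim L$.

Since $D=o(\sqrt H)$, the minimum in Main Theorem 1 is $\lambda_{D+1}\sim H/(2L)$. ∎

## 3. Conditions for the Existence of a Rule

In this section $c$ and $C$ denote absolute positive constants.

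### 3.1 Classical Estimates

Put $\Psi(x)=\int_x^\infty q$. The standard tail estimates give

$$q(x)\asymp(1+x)\Psi(x),\qquad (1+x)^2\asymp\log\frac e{\Psi(x)}\qquad(x\ge0). \tag{3.1}$$

Let $p_k=He_k/\sqrt{k!}$, and let $w_N=1/\sum_{k<N}p_k^2$ be the Christoffel function. Write $\|P\|=\int|P|q$. We use four known facts.

- **(A)** (Chebyshev–Markov–Stieltjes; [1, §2.5].) If a probability measure $\nu$ has the same moments as $q$ up to degree $2N-2$, then for all $x$,
$$\nu(\{x\})\le w_N(x),\qquad|\nu([x,\infty))-\Psi(x)|\le w_N(x).$$
- **(B)** ([13], [16, §6.32].) We have $w_N(x)\le CN^{-1/2}q(x)$ for $|x|\le\sqrt N$, and $w_N(x)\le Cq(x)$ for $|x|\le2\sqrt N$. The largest zero $\xi_N$ of $He_N$ satisfies $\xi_N<2\sqrt N$ and $\xi_N\sim2\sqrt N$.
- **(C)** (Freud's Markov–Bernstein inequality; see [14].) There is an absolute constant $B$ such that $\|P'\|\le B\sqrt n\,\|P\|$ whenever $\deg P\le n$.
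- **(D)** (Mhaskar–Saff; see [14].) For each $\kappa>0$ there is $c_\kappa>0$ such that, for large $n$ and $\deg P\le n$,
$$\int_{x^2>(2+\kappa)n}|P|q\le e^{-c_\kappa n}\|P\|.$$

The Hermite recurrences give $(p_k^2+p_{k+1}^2)'=2xp_k^2$. Hence, for even $N$, the function $w_N$ is nonincreasing in $|x|$.

### 3.2 The Necessary Conditions

**Proof of Proposition 2.2.** Since $\Delta\ge1$, we may assume $D\ge4$. Let $z$ be a rule of degree $D$, and put $\nu=\sum T_i\delta_{z_i}$. Let $N$ be the largest even integer with $2N\le D$. We show that $\Delta_i\ge cN$ for every $i$.

If $M_i\ge1/4$, then (A) and (B) give $T_i\le w_N(0)\le CN^{-1/2}$, which suffices.

If $M_i<1/4$, define $x>0$ by $\Psi(x)=2M_i$. By (B) and (3.1), there is an absolute $c_0\in(0,1)$ such that $1+x\le c_0\sqrt N$ implies $w_N(x)\le\Psi(x)/2$.

- If $1+x>c_0\sqrt N$, then $\Delta_i\ge\log(e/M_i)\ge cN$ by (3.1).
- If $1+x\le c_0\sqrt N$, then (A) gives $\nu([x,\infty))\ge M_i>T_{i+1}+\dots+T_H$. So $z_l\ge x$ for some $l\le i$. Therefore
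$$T_i\le T_l\le w_N(z_l)\le w_N(x)\le CN^{-1/2}M_i\sqrt{\log(e/M_i)},$$
which again gives $\Delta_i\ge cN$.

For the second assertion, we show that some node is at least $\xi_N$. Put $P=He_N/(x-\xi_N)$. The polynomial $(x-\xi_N)P^2=He_NP$ has integral zero against $q$. If all nodes were below $\xi_N$, exactness would force $P$ to vanish at every node. Then $\int P^2q=0$, which is false.

It follows that $T_H\le w_N(\xi_N)\le Cq(\xi_N)$. Hence $\log(1/T_H)\ge\xi_N^2/2-C=(1-o(1))D$. ∎

### 3.3 The Sufficient Condition

We divide the line into cells of probabilities $T_i$, with the large ratios in the middle. The hypothesis makes the relevant cells short. A small displacement of their nodes then produces an exact rule.

**Proof of Proposition 2.3.** Fix an absolute constant $c_1\in(0,1/2]$ with $2c_1Be^B\le1/8$. Put

$$\eta=\frac{c_1}{\sqrt n},\qquad\delta=\frac{\eta\,e^{-B}}8,\qquad X=\sqrt{(2+\kappa)n}.$$

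**(i) The cells.** Divide $\mathbb R$ into intervals in the order $\dots,I_5,I_3,I_1,I_2,I_4,\dots$, with $\int_{I_i}q=T_i$. The probability on one side of $I_i$ is

$$A_i=T_{i+2}+T_{i+4}+\cdots\ \ge\ (M_i-2T_i)/2 ,$$

and the probability on the other side is at least $A_i$.

Call $I_i$ *central* if it meets $[-X,X]$. For a central cell and large $n$,

$$M_i\ge T_i+A_i\ge\Psi(X)\ge e^{-(1+\kappa)n}.$$

Thus $\Delta_i\ge C_0n$ and $\log(e/M_i)\le3n$. If $C_0\ge48$, it follows that $M_i\ge4T_i$, so $A_i\ge M_i/4$.

Every $x\in I_i$ therefore satisfies $\Psi(|x|)\ge M_i/4$. By (3.1), $q\ge cM_i\sqrt{\log(e/M_i)}$ on $I_i$. Hence $I_i$ has length at most $C\Delta_i^{-1/2}$. This is at most $\delta$ when $C_0$ is a sufficiently large absolute constant.

**(ii) The nodes.** Let $V$ be the space of polynomials $P$ with $\deg P\le n$ and $\int Pq=0$, normed by $\|P'\|$. Put $\chi(u)=u/(|u|+1/8)$, so that $|\chi|\le1$ and $u\chi(u)\ge|u|-1/8$.

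In each central cell choose a point $y_i$, and define

$$z_i(P)=y_i+\eta\,\chi(P'(y_i)).$$

For every other cell, put $z_i(P)=X$ or $-X$ according to its side. These nodes depend continuously on $P\in V$.

**(iii) A positivity estimate.** We claim that, for large $n$,

$$\sum_iT_iP(z_i(P))>0\qquad\text{whenever }P\in V,\ \|P'\|=1. \tag{3.2}$$

For a polynomial $R$ of degree at most $n$, put $R^*(x)=\sup_{|u|\le n^{-1/2}}|R(x+u)|$. Taylor's formula and (C) give

$$\|R^*\|\le\sum_{l\ge0}\frac{n^{-l/2}}{l!}\|R^{(l)}\|\le e^B\|R\|.$$

Let $x$ lie in a central cell $I_i$. Since $\delta\le\eta$ and $\delta+\eta\le n^{-1/2}$, we have

$$\begin{aligned}P(z_i)-P(x)&\ge\eta\big(|P'(y_i)|-\tfrac18\big)-\tfrac12\eta^2(P'')^*(x)-\delta(P')^*(x)\\&\ge\eta\big(|P'(x)|-\tfrac18\big)-2\eta^2(P'')^*(x)-\delta(P')^*(x).\end{aligned}$$

Put $\tau=e^{-c_\kappa n}$, and integrate against $q$ over the central cells. These cells cover $[-X,X]$. By (C) and (D), the result is at least

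$$\eta\big(1-\tau-\tfrac18\big)-2\eta^2e^BB\sqrt n-\delta e^B\ \ge\ \eta\big(\tfrac58-\tau\big).$$

On the remaining cells, the integral of $|P(z_i)-P(x)|q(x)$ is at most

$$\int_{|u|>X}|P'(u)|\,\Psi(|u|)\,du\le\int_{|u|>X}|P'|q\le\tau .$$

Since $\int Pq=0$, the sum in (3.2) is at least $\eta(5/8-\tau)-\tau$. This is positive for $n\ge n_0(\kappa)$.

**(iv) Existence of the rule.** Fix an inner product on $V$. Define a continuous map $\Phi:V\to V$ by

$$\langle\Phi(P),R\rangle=\sum_iT_iR(z_i(P))\qquad(R\in V).$$

By (3.2), $\langle\Phi(P),P\rangle>0$ on the boundary of the unit ball. The straight homotopy from $\Phi$ to the identity has no zero there. So $\Phi$ has Brouwer degree $1$ and vanishes at some $P$. Then $z(P)$ is a rule of degree $n$.

Every point of $[-X,X]$ is within $n^{-1/2}$ of a node. The rule therefore has at least $X\sqrt n\ge n$ distinct nodes. ∎

## 4. Examples on the Derivation of the Learning Coefficient

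### 4.1 The Case of at Most Four Components

We first note that **$D\ge3$ whenever $H\ge4$**. The rules of degree $2$ form a sphere of dimension $H-2\ge2$. Only finitely many of them have fewer than three distinct nodes. The complement of these is connected and invariant under $z\mapsto-z$, so the odd function $f_3$ vanishes somewhere on it.

**Proposition 4.1.** *For $H\le4$, the pair $(\lambda,m)$ is as follows.*

| $H$ | Special ratios | $(\lambda,m)$ at special ratios | $(\lambda,m)$ otherwise |
|---|---|---|---|
| 2 | $T_1=1/2$ | $(9/8,\ 1)$ | $(7/6,\ 1)$ |
| 3 | $T_1=1/2$ | $(21/16,\ 1)$ | $(4/3,\ 1)$ |
| 4 | $T_1+T_4=1/2$ | $(3/2,\ 3)$ | $(3/2,\ 2)$ |

*Proof.* The last column is $(\Lambda,1+\dim Z_0)$. In the proof of Main Theorem 1, the assumption $H\ge5$ served only to give $H+s>4\Lambda$. This inequality still holds when $s\ge3$.

It remains to consider $s=2$, which forces $j=4$. The rule then puts mass $1/2$ at each of $\pm1$.

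For $H=2$, case (2) of Proposition 2.1 gives the unique minimum $F(1/4)=9/4$.

For $H=3$, exactly one cluster has more than one index. The form $G_3$ in (2.3) is definite, so $t=3$. In (2.6) we have $a'=1/3$ and $b\le1/8$, and $F=8/3-b/3$. Its unique minimum is $21/8$.

For $H=4$, (2.6) gives $F=3$ whenever $1/t\le a'\le1/3$. The set of minimizers has dimension $2$ exactly when $t=4$, that is, when $G_3$ has a nontrivial zero. Since $\omega'(\zeta_1)$ and $\omega'(\zeta_2)$ have opposite signs, this happens exactly when both clusters have two indices. Such a splitting exists if and only if $T_1+T_4=1/2$. ∎

The first row agrees with (1.3), with $k=4$ and $k=3$ respectively.

### 4.2 The Largest and Smallest Values

**Proposition 4.2.** *Let $H\ge4$. Then*

$$\max_T\lambda=\frac{H+8}8,\qquad \min_T\lambda=\min_{j\ge1}\lambda_j\sim\sqrt{H/2}.$$

*Both values are attained on open sets of ratios. They differ exactly when $H\ge9$.*

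*Proof.* Since $D\ge3$, we have $\lambda\le\lambda_4=(H+8)/8$. If $T_1>2/3$, then $D=3$ as in Example 2.1, and equality holds.

The weights of the $H$-point Gauss–Hermite rule have $D=H$, and so do all nearby ratios. The unrestricted minimum of $\lambda_j$ occurs at some $j\le H+1$, so it is attained at these ratios. Finally, $\lambda_5<\lambda_4$ exactly when $H\ge9$. ∎

**Remark 4.1.** For $H\ge7$ we have $(H+8)/8<(H+1)/4$. Thus, for every choice of ratios, making the variance unknown adds a parameter and lowers the learning coefficient.

### 4.3 Equal, Random and Geometric Ratios

**Example 4.1 (Equal Ratios).** If $T_i=1/H$, then $L=\log H$, and the minimum in (2.1) is at least $H^\kappa$. Hence

$$\lambda\sim\frac H{2\log H}.$$

**Example 4.2 (Random Ratios).** Fix $\alpha>0$. Draw the ratios once from the symmetric Dirichlet distribution with parameter $\alpha$, and hold them constant. Then, in probability,

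$$\lambda\sim\frac{\alpha}{\alpha+1}\cdot\frac H{2\log H}.$$

In particular, uniformly random ratios ($\alpha=1$) give asymptotically half the value for equal ratios.

*Proof.* Write $T_i=Y_i/\sum Y_l$, where the $Y_i$ are independent Gamma$(\alpha)$ variables arranged in decreasing order. Put $u_0=((\log H)^4/H)^{1/\alpha}$. Constants may depend on $\alpha$. With probability tending to $1$:

- $\sum Y_l\asymp H$, and $(H\log H)^{-1/\alpha}\le Y_i\le2\log H$ for all $i$;
- for each dyadic $u\in[u_0,1]$, at least $c(\log H)^4$ of the $Y_i$ lie in $(u/2,u]$.

The first statement follows from the law of large numbers and a union bound. The second follows from Chebyshev's inequality, applied to $O(\log H)$ binomial counts whose means are at least a constant times $(\log H)^4$.

These bounds give $Y_H\le2u_0$ and $L\sim(1+1/\alpha)\log H$. If $Y_i\ge2u_0$, then

$$M_i/T_i\ge c(\log H)^4\min(Y_i,1)/Y_i\ge c'(\log H)^3 .$$

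If $Y_i<2u_0$ and $M_i\ge T_H^{\,1-\kappa}$, then $M_i/T_i\ge\frac12T_H^{-\kappa}(\log H)^{-5/\alpha}$. So (2.1) holds, and Main Theorem 2 applies. ∎

**Example 4.3 (Geometric Ratios).** Fix $0\le\beta<1$, and let $T_i$ be proportional to $e^{-i/g}$, where $g=H^\beta$. Then $M_i/T_i\asymp\min(g,H-i+1)$ and $\log(1/T_H)\asymp H^{1-\beta}$.

If $H-i+1\ge g$, then $\Delta_i\ge cg^2$. Otherwise $T_i\le eT_H$, and $\Delta_i\ge\log(e/T_i)\ge\log(1/T_H)$. The indices $i=1$ and $i=H$ attain these orders. Thus $\Delta\asymp\min(H^{2\beta},H^{1-\beta})$, and

$$\lambda\asymp H^{\max(1-2\beta,\ 1/2,\ \beta)}.$$

Every exponent in $[1/2,1]$ occurs. As the ratios become more unequal, the exponent first falls and then rises.

## 5. Conclusion

The learning coefficient of a mixture with constant mixing ratios can depend on those ratios, even in its order of growth. For the normal mixture with a common unknown variance, Main Theorem 1 and Proposition 4.1 give its exact value and multiplicity. For $H\ge5$ the ratios enter only through the quadrature degree $D$. Main Theorem 2 evaluates $D$ up to absolute constants for all ratios, and asymptotically for equal and random ratios.

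We have no closed formula for $D$ itself. True distributions with several components, and data of higher dimension, are not treated here.

## Appendix A. Proofs of the Lemmas in Section 2

**Proof of Lemma 2.1.** Suppose that $e_1=\dots=e_{2H}=0$ at some $\theta\ne0$. Then $v=-\rho^2<0$, and $\mu/\rho$ is a rule of degree $2H$. This is impossible for $H$ nodes.

Put $r=\max(|\mu_1|,\dots,|\mu_H|,|v|^{1/2})$. The polynomial $e_k$ is homogeneous of degree $k$ when $v$ has weight $2$. Compactness gives

$$\max_{1\le k\le2H}|e_k|/r^k\ge c. \tag{A.1}$$

So the second set in the lemma shrinks to the origin. Next, $e_k=\int He_k(x)p(x|\theta)\,dx$, so $p=q$ only at $\theta=0$. Pinsker's inequality and the compactness of $\Theta$ show that the first set also shrinks to the origin.

The normal density satisfies $\partial_vN=\frac12\partial_\mu^2N$, and $\partial_\mu^kN=He_k\,q$ at the origin. For small $r$, Taylor's formula gives

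$$p-q=\sum_{k=1}^{2H}\frac{e_k}{k!}He_k\,q+O\big(r^{2H+1}e^{-2x^2/5}\big),\qquad p\ge c\,e^{-3x^2/5}.$$

By (A.1), $r^{2H+1}=o(\max_{k\le 2H}|e_k|)$. The functions $He_k\,q$ are linearly independent. The claim now follows from

$$\frac12\Big(\int|p-q|\Big)^2\le K\le\int\frac{(p-q)^2}p .\qquad∎$$

**Proof of Lemma 2.2.** Complete $g$ to a local coordinate system by affine functions that vanish at the point, and let $U$ be a small ball. By the inverse function theorem, the same completion of a $C^1$-close map $\tilde g$ is injective on $U$, and its Jacobian lies between two positive constants in absolute value. Its image contains a fixed cube about $0$ and lies in another. Changing variables gives the estimate. ∎

**Proof of Lemma 2.3.** The set $Z$ is defined by finitely many linear inequalities. Hoffman's error bound for linear systems gives

$$F-\min_\Pi F\ge c\operatorname{dist}(\cdot,Z)-C/\ell\qquad\text{on }\Pi_\ell .$$

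Integrating this inequality gives the upper bound.

For the lower bound, fix a closed ball $E$ in the interior of $\Pi$. For a large constant $C$, the set $(1-C/\ell)Z+(C/\ell)E$ lies in $\Pi_\ell$. Its volume is at least $c\,\ell^{\dim Z-d}$, and $F\le\min_\Pi F+O(1/\ell)$ on it. ∎
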